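\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\st}{\mathit{start}}
\newcommand{\nx}{\mathit{next}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Impossible and the Improbable: Undecidability of High-Probability Reasoning with Standing Temporal Defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-quantitative accounts of Bayesian reasoning replace probabilities by orders of magnitude. We ask how far this can go for standing defaults: rules of the form ``given $\rho$, almost certainly $\pi$'' which concern future events and are required at every state of a countable Markov chain. If all events have bounded horizon, we prove that orders of magnitude capture high-probability entailment exactly, and that entailment is decidable. If two events of the form ``eventually $b$'' are admitted, entailment is no longer recursively enumerable, so it has no effective sound and complete calculus. This holds with an arbitrarily wide gap. For every fixed rational $r_0\in(0,1)$, no algorithm separates the case in which an event has probability zero whenever the defaults hold with probability at least $r_0$, from the case in which it has positive probability in finite Kripke models satisfying the defaults with probability arbitrarily close to $1$. Moreover, there is no computable bound on how improbable a finite set of such defaults can force a possible event to be.
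\end{abstract}

\section{Introduction}

A Bayesian agent computes with numbers, whereas everyday reasoning mostly distinguishes the almost certain, the improbable and the impossible. It is an old hope that the second activity is a faithful and tractable summary of the first. For reasoning at a single moment the hope is fulfilled. Adams~\cite{Adams75} calls an inference between conditionals valid if the conclusion can be made as probable as we like by making the premises probable enough. This relation is decidable, and it is the same relation that one obtains from Spohn's ranks~\cite{Spohn88}, that is, from orders of magnitude~\cite{Lehmann92,Goldszmidt96}. In fact a wide range of qualitative semantics lead to it~\cite{Friedman01}.

Bayesian reasoning, however, takes place in time, and qualitative accounts of it have to do so as well~\cite{Friedman96}. Wang~\cite{Wang22} proposes that an ordinary Kripke model already contains such an account. Each step along the accessibility relation is a round of evidence, and a statement is believed when it holds along almost all walks. Walks are counted by cardinals and ordinals, but Wang argues that $\aleph_0$ may equally be read as a large integer $N$, so that the logic compares quantities like $N$ and $N^2$. The guiding application is Sherlock Holmes' advice to discard the impossible and accept the improbable. This suggests a general question. Can any semi-quantitative calculus capture what a Bayesian agent is almost certain of over time?

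We answer the question for \emph{standing defaults}: conditionals about future events which must have high probability at every state of a countable Markov chain. If each event looks only a bounded number of steps ahead, as Wang's modalities do, the answer is yes. Orders of magnitude are sound and complete, and entailment is decidable (Theorem~\ref{th.bounded}). Our main result is that the answer becomes no once the defaults may mention two events of the form ``eventually $b$''. Fix any rational threshold $r_0\in(0,1)$. From a counter machine we compute a finite set of defaults with the following effect on one fixed event (Theorem~\ref{th.main}). If the machine halts, the event has positive probability in finite Kripke models in which the defaults are as close to certain as we like. If it does not halt, the event has probability zero in every chain in which the defaults reach even $r_0$. Hence the impossible cannot be effectively told from the improbable, whether ``almost certainly'' means a limit or any fixed threshold strictly between $0$ and $1$.

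The closest earlier results that we know concern probabilistic CTL. Its qualitative fragment, which compares probabilities only with $0$ and $1$, has a decidable satisfiability problem~\cite{Brazdil08}. Chodil and Ku\v{c}era proved that the full logic is undecidable over finite chains and $\Sigma^1_1$-hard over countable ones~\cite{Chodil24,Chodil25}. They represent counter values by the exact vertices of a convex set, using constraints that fix probabilities to particular rational values. Our defaults contain no numbers, and our reduction tolerates an arbitrarily wide gap. In exchange it uses conditional probabilities, as does the logic of~\cite{Andres08}, and it reaches only the first level of the arithmetical hierarchy. Undecidability with a gap is also known for probabilistic automata~\cite{Madani03}, but there the transition probabilities are given in the input and a single word is sought. Here the model chooses its own probabilities and may mix different behaviours.

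Technically, the proof has two ingredients. Defaults about waiting force a quadratic inequality between three small probabilities. An extremal choice of state then extracts from an arbitrary model a unit of improbability, in which the model is forced to count correctly.

The paper proceeds as follows. Section~\ref{sec.not} fixes notation and Section~\ref{sec.def} defines the logic. Section~\ref{sec.bou} treats bounded horizons, and Section~\ref{sec.tow} explains what changes beyond them. Section~\ref{sec.ari} proves the quadratic inequality. Sections~\ref{sec.cou} and~\ref{sec.fin} give the two directions of the reduction. Section~\ref{sec.hol} states the main theorem with its consequences, and Section~\ref{sec.con} concludes.

\section{Notational Conventions}\label{sec.not}

\begin{itemize}
\item $\mathbb N$ contains $0$, and countable sets may be finite.
\item $\Sigma^*$, $\Sigma^+$ and $\Sigma^n$ are the sets of finite words, non-empty finite words, and words of length $n$ over $\Sigma$.
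\item $\pi,\rho,\phi$ denote events, $\Delta$ denotes a theory, and $r,r_0\in(0,1)$ denote thresholds.
\item A quantity depending on an integer $N$ has \emph{order} $i$ if, for large $N$, it lies between two positive constant multiples of $N^{-i}$. A larger order thus means a smaller quantity.
\end{itemize}

\section{Modal Logic of Standing Defaults}\label{sec.def}

\begin{definition}[Events and Defaults]
Events are generated from propositions $p$ by
\[
\pi::=p\mid\neg\pi\mid(\pi\land\pi)\mid\X\pi\mid\F\pi,
\]
with $\lor$ and $\bot$ defined as usual. An event is \emph{bounded} if it does not contain $\F$, and \emph{propositional} if it contains neither $\F$ nor $\X$. A \emph{default} is an expression $\Box(\pi\mid\rho)$, read ``given $\rho$, almost certainly $\pi$''. It is bounded if $\pi$ and $\rho$ are. A \emph{theory} is a finite set of defaults.
\end{definition}

\begin{definition}[Model]
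A \emph{model} $\M=(S,P,V)$ consists of a non-empty countable set $S$ of worlds, a stochastic matrix $P$ on $S$, and a valuation $V$ assigning a subset of $S$ to each proposition. A walk $s_0s_1\cdots$ satisfies $p$ if $s_0\in V(p)$, satisfies $\X\pi$ if $s_1s_2\cdots$ satisfies $\pi$, and satisfies $\F\pi$ if $s_is_{i+1}\cdots$ satisfies $\pi$ for some $i\geqslant0$. We write $[\pi]_s$ for the probability that the random walk from $s$ satisfies $\pi$.

A finite Kripke model is \emph{regular} if all its worlds have the same positive number of successors. We regard it as a model by making all successors of a world equally likely.
\end{definition}

\begin{definition}[Entailment]
A default $\Box(\pi\mid\rho)$ \emph{holds in $\M$ at threshold $r$} if
\[
[\pi\land\rho]_s\geqslant r\,[\rho]_s\qquad\text{for every }s\in S.
\]
An \emph{$r$-model} of $\Delta$ is a model in which all members of $\Delta$ hold at threshold $r$. We write $\Delta\vDash d$ if for every $\varepsilon\in(0,1)$ there is $r<1$ such that the default $d$ holds at threshold $1-\varepsilon$ in every $r$-model of $\Delta$. An event $\rho$ is \emph{impossible} under $\Delta$ if $\Delta\vDash\Box(\bot\mid\rho)$, and \emph{possible} otherwise.
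\end{definition}

This is Adams' notion of entailment, with the premises imposed at all worlds. Unfolding it, $\rho$ is possible exactly when, for every $r<1$, it has positive probability at some world of some $r$-model.

\begin{remark}
The Markov property is no restriction on the agent. Any countably additive prior on sequences of truth assignments to finitely many propositions gives a model, whose worlds are the finite histories of positive probability. An $r$-model of $\Delta$ then describes an agent who conditions on the history and, whatever has been seen, still accepts $\Delta$ about the future.
\end{remark}

\begin{example}
Consider a finite version of the Holmes model of~\cite{Wang22}. The root has $N$ children satisfying $\neg p$, each with one child, and one child satisfying $p$, with $N^2$ children. Grandchildren inherit the value of $p$. The proportion of walks ending in $p$ is $1/(N+1)$ after one step and $N/(N+1)$ after two. Mark all these worlds by a proposition $\mathit{alive}$, and make the model regular by adding edges to unmarked worlds which lead only to unmarked worlds. The second proportion is then the probability of $\X\X p$ given $\X\X\mathit{alive}$. Thus, on the finite reading, Wang's posterior modality is a bounded conditional, and its evidence may itself be improbable.
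\end{example}

\section{Bounded Horizons and Orders of Magnitude}\label{sec.bou}

In this section we fix a theory $\Delta$ and a default $d$, all bounded. Let $\Sigma$ be the set of truth assignments to the propositions occurring in them. Choose $n\geqslant1$ such that their events depend only on the first $n$ worlds of a walk, and put $m=|\Sigma|^n$. A word $u\in\Sigma^n$ \emph{violates} $\Box(\pi\mid\rho)$ if it satisfies $\rho\land\neg\pi$. An \emph{alternative} to $u$ for this default is a word of $\Sigma^n$ which has the same first letter and satisfies $\rho\land\pi$.

\begin{definition}[Ranking]
A \emph{ranking} is a map $\kappa:\Sigma^+\to\mathbb N\cup\{\infty\}$ with $\kappa(w)=\min_{a\in\Sigma}\kappa(wa)$ for all $w$. It \emph{accepts} a default if, whenever $v\in\Sigma^*$, $u$ violates the default and $\kappa(vu)<\infty$, some alternative $u'$ has $\kappa(vu')<\kappa(vu)$.
\end{definition}

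\begin{theorem}\label{th.bounded}
For bounded $\Delta$ and $d$, we have $\Delta\vDash d$ if and only if every ranking that accepts all members of $\Delta$ accepts $d$. This condition is decidable.
\end{theorem}

\begin{proof}
\emph{From rankings to models.} Suppose that $\kappa$ accepts $\Delta$ but not $d$. We use the standard reading of ranks as exponents. For $N>1$, take as worlds the words of finite rank, each labelled by its last letter, and let $P(w,wa)$ be proportional to $N^{\kappa(w)-\kappa(wa)}$. The normalizing sum lies in $[1,|\Sigma|]$. So if $u\in\Sigma^n$ begins with $a$, its probability at the world $va$ is $N^{\kappa(va)-\kappa(vu)}$ times a factor in $[1/m,1]$.

Consequently each $\Box(\pi\mid\rho)\in\Delta$ satisfies $[\rho\land\neg\pi]\leqslant(m^2/N)[\rho\land\pi]$ at all worlds. For $d=\Box(\pi\mid\rho)$, there is a world with $[\rho\land\neg\pi]>0$ and $[\rho\land\pi]\leqslant m^2[\rho\land\neg\pi]$. Letting $N$ grow gives $\Delta\nvDash d$.

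\emph{From models to rankings.} Suppose that $\varepsilon$ witnesses $\Delta\nvDash d$, where $d=\Box(\pi\mid\rho)$. Put $K=m^2/\varepsilon$, and choose $r$ with $\theta:=(1-r)/r\leqslant1/(m^2K)$. Some $r$-model of $\Delta$ has a world $s$ with $[\rho\land\neg\pi]_s>\varepsilon[\rho]_s$. Let $\mu(w)$ be the probability that the labels of the walk from $s$ begin with $w$.

Suppose that $u$ begins with $a$ and violates a member of $\Delta$, and that $\mu(vu)>0$. Averaging the default over the worlds reached after $|v|$ steps shows that $\mu(vu)$ is at most $\theta$ times the sum of $\mu(vu')$ over the alternatives $u'$. Therefore
\begin{equation}\label{eq.viol}
\mu(vu)\leqslant\theta\mu(va),\qquad \mu(vu)\leqslant\theta m\,\mu(vu')\ \text{ for some alternative }u'.
\end{equation}

For each $w\in\Sigma^+$ with $\mu(w)>0$, fix a letter $\sigma(w)$ maximizing $\mu(w\sigma(w))$. Define $\Phi$ by induction on length: $\Phi(w\sigma(w))=\Phi(w)$, and $\Phi=\mu$ on all other words. Then $\mu\leqslant\Phi\leqslant1$, the two functions vanish together, and $\Phi(w)=\max_a\Phi(wa)$.

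Appending the letter chosen by $\sigma$ divides $\mu$ by at most $|\Sigma|$. Hence, for $u\in\Sigma^n$, we have $\Phi(vu)\leqslant m\mu(vu)$ if $v$ is empty or if one of the last $n-1$ letters of $vu$ is not the choice of $\sigma$. If all these letters are choices of $\sigma$, then $\mu(vu)\geqslant\mu(va)/m$. In the situation of~\eqref{eq.viol} this cannot happen, since $\theta<1/m$. In that situation we thus obtain
\[
\Phi(vu)\leqslant\theta m^2\Phi(vu')\leqslant\Phi(vu')/K.
\]
Next let $u_0$ be a most probable word violating $d$. Then $\mu(u_0)>\varepsilon[\rho]_s/m$, so each alternative $u'$ to $u_0$ for $d$ has $\Phi(u')\leqslant m[\rho]_s<K\Phi(u_0)$. For a sufficiently large integer $C$, the map
\[
\kappa(w)=C+\bigl\lceil\log_K\bigl(\Phi(u_0)/\Phi(w)\bigr)\bigr\rceil,
\]
with value $\infty$ where $\Phi$ vanishes, is therefore a ranking that accepts $\Delta$ and not $d$.

\emph{Decidability.} If $\kappa$ accepts $\Delta$, then so does $w\mapsto\kappa(vw)$. It suffices therefore to decide, for each word $u_0$ violating $d$, whether some ranking accepts $\Delta$, has $\kappa(u_0)<\infty$, and has $\kappa(u')\geqslant\kappa(u_0)$ for all alternatives $u'$ to $u_0$ for $d$. Consider a game on $\Sigma^+$ starting from $u_0$. At a word $w$, Challenger does one of the following:
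\begin{enumerate}
\item he deletes the last letter, provided $|w|>1$;
\item he asks Defender to append a letter;
\item he moves to $u_0$, provided $w$ is an alternative to $u_0$ for $d$;
\item he names a member of $\Delta$ violated by $u$, where $w=vu$, and Defender must replace $u$ by an alternative or lose.
\end{enumerate}
Defender wins an infinite play if move~4 occurs finitely often. With $w$ as the stack, this is a parity game on the configuration graph of a pushdown system, and the winner of such a game is computable~\cite{Walukiewicz01}. A ranking of the required kind lets Defender win: she can ensure that the rank never increases and that it decreases at each move~4.

Conversely, if Defender wins, she has a positional winning strategy~\cite{Zielonka98}. Fix one. For $w$ reachable from $u_0$ under this strategy, let $\kappa(w)$ be the supremum of the number of moves~4 in plays from $w$ that follow it. Put $\kappa(w)=\infty$ for all other words. Once we know that $\kappa$ is finite on reachable words, moves~1 and~2 show that it is a ranking, move~4 shows that it accepts $\Delta$, and move~3 gives the condition on $u_0$.

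Let $w$ be reachable. Every word obtained from $w$ by moves 1--3 is a non-empty prefix of $w$ or $u_0$ followed by letters appended by the strategy. If $n$ or more letters have been appended, move~4 is unavailable. Indeed, otherwise Challenger could make that move, delete the last $n-1$ letters, have the old ones appended again, and repeat forever. So only finitely many words can result from the next move~4. Since no play has infinitely many such moves, K\"onig's lemma bounds their number.
\end{proof}

The last part is related in spirit to the decision procedures for trees with integer order constraints in~\cite{Demri23}. For our question the first two parts matter most: at bounded horizons, passing to orders of magnitude loses nothing.

\section{Toward Unbounded Horizons}\label{sec.tow}

\begin{example}\label{ex.wait}
Let a world move to one absorbing world with probability $N^{-i}$, move to another absorbing world, the only one satisfying $b$, with probability $N^{-j}$, and otherwise stay where it is. If $0<i<j$, then reaching $b$ within any fixed positive number of steps has order $j$. The event $\F b$, however, has probability $N^{-j}/(N^{-i}+N^{-j})$, which has order $j-i$.
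\end{example}

Waiting thus subtracts orders of magnitude, and this suggests that defaults can do arithmetic. Two obstacles stand in the way. First, a theory cannot name a unit such as $1/N$. It can say that one event is much rarer than another, but the model decides how much rarer. Second, a world sees only averages over its successors, an obstacle also met in~\cite{Chodil25}. An equation such as $\gamma=\beta^2$ does not survive averaging, although the inequality $\gamma\geqslant\beta^2$ does.

We shall therefore use inequalities only. A reference probability will shrink by \emph{at most} one unit in each round, and the probabilities representing counters will shrink by \emph{at least} zero, one or two units. The unit will be the smallest step that occurs at the starting worlds of the model. All errors then have the same sign, and errors of one sign cannot help a counter to pass a test of the form $v\geqslant0$.

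\section{Arithmetic of Small Probabilities}\label{sec.ari}

From now on, fix a rational $r_0\in(0,1)$ and put $k=\lceil5/r_0\rceil$. Let $e_1,\dots,e_k$ be satisfiable and pairwise incompatible propositional events, built from propositions used for nothing else.

\subsection{Comparison}

\begin{definition}[Relation $\ll$]
For a propositional event $\phi$ and events $\pi,\rho$, the expression $\phi:\pi\ll\rho$ stands for the $k$ defaults
\[
\Box\bigl(\rho\land\X e_i\ \big|\ \phi\land(\pi\lor(\rho\land\X e_i))\bigr),\qquad 1\leqslant i\leqslant k.
\]
\end{definition}

\begin{lemma}\label{lm.cmp}
\begin{enumerate}
\item In an $r_0$-model of $\phi:\pi\ll\rho$, every $\phi$-world $s$ has $[\pi]_s\leqslant[\rho]_s/5$.
\item If every $\phi$-world $s$ has $[\pi]_s\leqslant\eta[\rho]_s$ and $[\rho\land\X e_i]_s=[\rho]_s/k$ for all $i$, where $\eta>0$, then $\phi:\pi\ll\rho$ holds at threshold $1/(1+k\eta)$.
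\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, the $i$th default gives $[\rho\land\X e_i]_s\geqslant r_0[\pi]_s$, and we sum over $i$. For the second, the condition of the $i$th default has probability at most $(1+k\eta)[\rho\land\X e_i]_s$ at $\phi$-worlds, and probability $0$ elsewhere.
\end{proof}

\subsection{Squaring}

\begin{definition}[Theory $\Delta_0$]
Let $\ell,b,c$ be propositions. The theory $\Delta_0$ consists of
\[
\ell:\F b\ll\X\neg\ell,\qquad
\ell:\X b\ll\F c,\qquad
\Box\bigl(\bot\mid\ell\land\X(\neg\ell\land\neg b\land\F b)\bigr).
\]
We also define three events:
\[
f=\X\ell,\qquad g=\X(\ell\land\F b),\qquad h=\X(\ell\land\F c).
\]
\end{definition}

\begin{lemma}\label{lm.sq}
At every world $s$ of an $r_0$-model of $\Delta_0$,
\[
[g]_s\leqslant[f]_s/5\qquad\text{and}\qquad 2[g]_s^2\leqslant[f]_s[h]_s.
\]
\end{lemma}

\begin{proof}
Let $L$ be the set of $\ell$-worlds. For $t\in L$ put
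\[
A(t)=[\X\neg\ell]_t,\quad B(t)=[\X b]_t,\quad\beta(t)=[\F b]_t,\quad\gamma(t)=[\F c]_t.
\]
For a non-negative function $\psi$ on $L$ and any world $t$, write $P_L\psi(t)=\sum_{t'\in L}P(t,t')\psi(t')$. By Lemma~\ref{lm.cmp}, $\beta\leqslant A/5$ and $B\leqslant\gamma/5$. In particular $\beta\leqslant1/5$, which proves the first inequality and shows that no world of $L$ satisfies $b$.

By the third default, successors of an $\ell$-world that satisfy neither $\ell$ nor $b$ contribute nothing to $\beta$. Hence $\beta=B+P_L\beta$ on $L$. Likewise, the probabilities $\beta_n$ of reaching $b$ within $n$ steps satisfy $\beta_0=0$ and $\beta_{n+1}=B+P_L\beta_n$ on $L$, and they converge to $\beta$. Also $P_L\gamma\leqslant\gamma$ on $L$, because $\X\F c$ implies $\F c$.

Put $z=\sqrt{\gamma/2}$ and $\psi=\min(\beta,z)$. We claim that $B+P_L\psi\leqslant\psi$ on $L$. At a world where $\beta\leqslant z$, this follows from $B+P_L\psi\leqslant B+P_L\beta=\beta$. At any other world, $A\geqslant5\beta\geqslant2z$ and $B\leqslant z^2$. By the Cauchy--Schwarz inequality,
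\[
P_L\psi\leqslant P_Lz\leqslant\sqrt{(1-A)\,P_L(z^2)}\leqslant z\sqrt{1-A}\leqslant z(1-A/2)\leqslant z-z^2.
\]
So $B+P_L\psi\leqslant z=\psi$, and the claim is proved.

By induction $\beta_n\leqslant\psi$ for all $n$. Hence $\beta\leqslant z$, that is, $2\beta^2\leqslant\gamma$ on $L$. A second application of Cauchy--Schwarz gives, at any world $s$,
\[
2[g]_s^2=2\bigl(P_L\beta(s)\bigr)^2\leqslant[f]_s\cdot P_L(2\beta^2)(s)\leqslant[f]_s[h]_s.\qedhere
\]
\end{proof}

\begin{remark}
When $[g]_s>0$, the lemma says that $[h]_s/[g]_s\geqslant2[g]_s/[f]_s$. On a logarithmic scale, the step from $g$ to $h$ descends less than the step from $f$ to $g$. Thus defaults, each of which only demands that something be rare, can jointly limit how rare an event is.
\end{remark}

\section{Counting with Defaults}\label{sec.cou}

\begin{definition}[Counter Program]
A \emph{counter program} $\C$ is a finite directed graph $(Q,\to)$ with an initial vertex $q_{\rm in}$ and a final vertex $q_{\rm fin}$, the latter without outgoing edges. Each $q\in Q$ has an effect $a(q)\in\{-1,0,1\}^4$ and a guard $J(q)\subseteq\{1,2,3,4\}$. For a path $q_0q_1\cdots$ with $q_0=q_{\rm in}$, put $v(n)=\sum_{i<n}a(q_i)$. A \emph{halting run of length $T$} is such a path with $q_T=q_{\rm fin}$ and
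\[
v_j(n)\geqslant0\qquad\text{for all }n\leqslant T\text{ and }j\in J(q_n).
\]
The program \emph{halts} if it has a halting run.
\end{definition}

Halting is $\Sigma^0_1$-complete for two-counter machines started with empty counters~\cite{Minsky67}, and hence for counter programs. To see this, take as vertices the transitions of the machine together with an initial and a final vertex, and represent the counters $(c_1,c_2)$ by $(c_1,c_2,-c_1,-c_2)$. Every guard contains $1$ and $2$, and the guard of a transition requiring $c_i=0$ also contains $i+2$. Pairing a counter with its complement is a standard device; compare~\cite{Lipton76}.

\begin{definition}[Theory $\Delta_\C$]
Take new propositions $\st$, $\nx$, $p_j$ and $p'_j$ for $1\leqslant j\leqslant4$, and treat each $q\in Q$ as a new proposition. Define the events
\begin{align*}
x_j^0&=\X(p_j\land\st\land f), & x_j^1&=\X(p_j\land\st\land g),\\
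y_j&=\X(p'_j\land\st\land f), & x_j^2&=\X(p'_j\land\st\land g),\\
\nu_q&=\nx\land\textstyle\bigvee_{q\to q'}q', & \rho_*&=\st\land g.
\end{align*}
The theory $\Delta_\C$ consists of $\Delta_0$ and the following:
\begin{align}
&\Box(q_{\rm in}\mid\st),\qquad \st:x_j^0\ll g &&\text{for all }j;\tag{D1}\\
&q:h\ll x_j^0&&\text{for all }q\text{ and }j\in J(q);\tag{D2}\\
&q:\X(\nu_q\land f)\ll g,\qquad q:h\ll\X(\nu_q\land g)&&\text{for }q\neq q_{\rm fin};\tag{D3}\\
&q:y_j\ll x_j^1,\qquad q:\X(\nu_q\land x_j^0)\ll x_j^{1-a_j(q)}&&\text{for }q\neq q_{\rm fin}\text{ and all }j.\tag{D4}
\end{align}
\end{definition}

Here $g$ is the reference event, and (D3) lets the pair $(g,h)$ of one round become the pair $(f,g)$ of the next. Counter $j$ is represented by the ratio of the probabilities of $x_j^0$ and $g$. The events $x_j^1$ and $x_j^2$ lie at least one and two units below $x_j^0$. This is certified by side branches, on which the whole program starts again.

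\begin{proposition}\label{pro.sound}
If an $r_0$-model of $\Delta_\C$ has a world $s$ with $[\rho_*]_s>0$, then $\C$ has a halting run of some length $T$ with $[\rho_*]_s<2^{1-T}$.
\end{proposition}

\begin{proof}
\emph{The unit.} Put
\[
\lambda=\sup\bigl\{[g]_t/[f]_t:\ t\text{ satisfies }\st\text{ and }[f]_t>0\bigr\}.
\]
By the hypothesis and Lemma~\ref{lm.sq}, $0<[\rho_*]_s\leqslant\lambda\leqslant1/5$. Every $\st$-world has $[g]\leqslant\lambda[f]$. Averaging over successors gives $[x_j^1]\leqslant\lambda[x_j^0]$ and $[x_j^2]\leqslant\lambda[y_j]$ at all worlds. Together with the first part of (D4), this shows that at every world $t$ satisfying some $q\neq q_{\rm fin}$,
\begin{equation}\label{eq.drop}
[x_j^i]_t\leqslant\lambda^i[x_j^0]_t\qquad(i=0,1,2).
\end{equation}

\emph{The invariant.} We construct a path $q_0q_1\cdots$ from $q_{\rm in}$, and worlds $s_n$ satisfying $q_n$, such that
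\begin{equation}\label{eq.inv}
[g]_{s_n}>2^{n-1}\lambda[f]_{s_n},\qquad
[x_j^0]_{s_n}\leqslant\lambda^{-v_j(n)}[g]_{s_n}\quad(1\leqslant j\leqslant4).
\end{equation}
For $s_0$ choose a $\st$-world with $[g]>\lambda[f]/2$. It need not be the given world $s$. By (D1) it satisfies $q_{\rm in}$ and the second part of~\eqref{eq.inv}.

\emph{The guards.} Suppose that $s_n$ has been constructed. Then $[f]_{s_n}\geqslant[g]_{s_n}>0$, so Lemma~\ref{lm.sq} yields
\begin{equation}\label{eq.h}
[h]_{s_n}/[g]_{s_n}>2^n\lambda\geqslant\lambda.
\end{equation}
If $j\in J(q_n)$, then (D2) and~\eqref{eq.inv} give
\[
\lambda[g]_{s_n}<[h]_{s_n}\leqslant[x_j^0]_{s_n}\leqslant\lambda^{-v_j(n)}[g]_{s_n}.
\]
As $\lambda<1$, it follows that $v_j(n)>-1$. Since $v_j(n)$ is an integer, $v_j(n)\geqslant0$.

\emph{The next world.} If $q_n=q_{\rm fin}$, we stop. Otherwise write $q=q_n$, and put
\[
\xi_j=\lambda^{1-v_j(n+1)}[g]_{s_n}>0.
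\]
By~\eqref{eq.drop} and~\eqref{eq.inv}, $[x_j^{1-a_j(q)}]_{s_n}\leqslant\xi_j$. For a world $t$ define
\[
w(t)=\frac{[f]_t}{[g]_{s_n}}+\sum_{j=1}^4\frac{[x_j^0]_t}{\xi_j}.
\]
We sum over the worlds $t$ satisfying $\nu_q$, with weights $P(s_n,t)$. By (D3), (D4) and Lemma~\ref{lm.cmp}, each of the five terms of $w$ contributes at most $1/5$, and
\[
\sum_tP(s_n,t)\,w(t)\leqslant1<5\leqslant\sum_tP(s_n,t)\,\frac{[g]_t}{[h]_{s_n}}.
\]
Hence some $t$ satisfying $\nu_q$ has $w(t)<[g]_t/[h]_{s_n}$. In particular $[f]_t\geqslant[g]_t>0$. Looking at the five terms separately and using~\eqref{eq.h}, we find
\[
\frac{[g]_t}{[f]_t}>\frac{[h]_{s_n}}{[g]_{s_n}}>2^n\lambda,
\qquad
\frac{[x_j^0]_t}{[g]_t}<\frac{\xi_j}{[h]_{s_n}}<\lambda^{-v_j(n+1)}.
\]
Let $s_{n+1}=t$, and let $q_{n+1}$ be a successor of $q$ which $t$ satisfies. Then~\eqref{eq.inv} holds for $n+1$.

\emph{Termination.} Since $[g]\leqslant[f]$, the invariant implies $2^{n-1}\lambda<1$. So the construction stops at some $T$. It has then produced a halting run, and $[\rho_*]_s\leqslant\lambda<2^{1-T}$.
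\end{proof}

\section{Finite Models}\label{sec.fin}

For the converse, every comparison must hold with an arbitrarily large margin. We spend one or two powers of $N$ on each margin. These losses accumulate, but along a finite run they stay below one unit if the unit is a high enough power of $N$.

\begin{proposition}\label{pro.fin}
If $\C$ halts, then for every $r<1$ there is a finite regular Kripke model which is an $r$-model of $\Delta_\C$ and has a world where $\rho_*$ has positive probability.
\end{proposition}

\begin{proof}
\emph{The exponents.} Let $q_0\cdots q_T$ be a halting run. Put $D=2T^2+7T+4$ and $d_n=D-4n$, so that $d_n\geqslant4$ for $n\leqslant T$. Define
\begin{gather*}
\hat f_0=1,\qquad \hat g_n=\hat f_n+d_n,\qquad \hat h_n=\hat f_n+2d_n-2,\qquad \hat f_{n+1}=\hat g_n+1,\\
\hat x_{0,j}=\hat g_0+1,\qquad \hat x_{n+1,j}=\hat x_{n,j}+(1-a_j(q_n))D+2.
\end{gather*}
Then $\hat g_{n+1}=\hat g_n+D-4n-3=\hat h_n-1$. By induction on $n$,
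\begin{equation}\label{eq.err}
\hat x_{n,j}-\hat g_n=2n^2+3n+1-v_j(n)D.
\end{equation}

\emph{A finite chain.} Its states, with the propositions true at them, are as follows:
\begin{itemize}
\item $s_0$ with $q_0,\st$, and $s_n$ with $q_n,\nx$ for $1\leqslant n\leqslant T$;
\item $o_j$ with $q_0,\st,p_j$, and $o'_j$ with $q_0,\st,p'_j$, for $1\leqslant j\leqslant4$;
\item $t_n$ with $\ell$, for $0\leqslant n\leqslant T$;
\item three absorbing states: $z_b$ with $b$, $z_c$ with $c$, and $z$ with none.
\end{itemize}
The following transitions have probability $N^{-i}$, for the exponent $i$ shown. All these exponents are positive.
\[
\begin{array}{ll@{\qquad\qquad}ll}
s_n\to t_n: & \hat f_n & t_n\to z: & d_n-1\\
s_n\to o_j: & \hat x_{n,j}-1 & t_n\to z_b: & 2d_n-1\\
s_n\to o'_j: & \hat x_{n,j}+D & t_n\to z_c: & 3d_n-3
\end{array}
\]
With the remaining probability, which is at least $1/2$ for $N\geqslant18$, the state $t_n$ stays where it is and $s_n$ moves to $s_{n+1}$, where $s_{T+1}$ means $z$. The states $o_j$ and $o'_j$ have the same outgoing transitions as $s_0$, so every calculation for $s_0$ applies to them too.

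\emph{The comparisons.} At $t_n$, as in Example~\ref{ex.wait}, the events $\X\neg\ell$, $\F b$, $\F c$ and $\X b$ have orders $d_n-1$, $d_n$, $2d_n-2$ and $2d_n-1$, respectively. It follows that the orders at $s_n$ are
\[
\begin{array}{c|c|c|c|c|c|c}
f&g&h&x_j^0&x_j^1&y_j&x_j^2\\\hline
\hat f_n&\hat g_n&\hat h_n&\hat x_{n,j}&\hat x_{n,j}+D&\hat x_{n,j}+D+1&\hat x_{n,j}+2D+1
\end{array}
\]
For $n<T$, the only successor of $s_n$ satisfying $\nu_{q_n}$ is $s_{n+1}$. So for each event $\pi$ in the table, $\X(\nu_{q_n}\land\pi)$ has the same order at $s_n$ as $\pi$ has at $s_{n+1}$.

We check that in each comparison $\phi:\pi\ll\rho$ of $\Delta_\C$, the order of $\pi$ exceeds that of $\rho$ at all $\phi$-states. For $\Delta_0$ this is read off from the orders at $t_n$. For (D1) it is $\hat x_{0,j}>\hat g_0$. For (D3) it is $\hat f_{n+1}>\hat g_n$ and $\hat h_n>\hat g_{n+1}$. For (D4) it follows from the table and the recursion for $\hat x_{n+1,j}$. For (D2), let $j\in J(q_n)$. Then $v_j(n)\geqslant0$, so by~\eqref{eq.err} and the choice of $D$,
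\[
\hat x_{n,j}-\hat g_n\leqslant2n^2+3n+1<D-4n-2=\hat h_n-\hat g_n.
\]
Hence there is a constant $C$, independent of $N$, such that $[\pi]\leqslant(C/N)[\rho]$ in all these cases. The two remaining defaults hold with certainty: all $\st$-states satisfy $q_{\rm in}$, and $b$ cannot be reached from $z$ or $z_c$. Moreover $[\rho_*]_{s_0}>0$.

\emph{The Kripke model.} Let $W$ be the largest exponent of a transition, so that $N^WP(y,y')$ is an integer for all states $y,y'$. Take as worlds the triples $(y,i,m)$, where $y$ is a state, $1\leqslant i\leqslant k$ and $1\leqslant m\leqslant N^W$. Such a world satisfies $e_i$ and the propositions of $y$. Its successors are the triples $(y',i',m')$ with $m'\leqslant N^WP(y,y')$.

Every world has exactly $kN^W$ successors. The first coordinate of the random walk follows our chain, and the second coordinate after one step is uniform and independent of the sequence of first coordinates. By Lemma~\ref{lm.cmp}, all defaults hold at threshold $1/(1+kC/N)$, which exceeds $r$ for large $N$.
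\end{proof}

\section{Sherlock Holmes' Task}\label{sec.hol}

Holmes' method presupposes that we can tell which hypotheses our background knowledge excludes, and which it merely makes unlikely. Propositions~\ref{pro.sound} and~\ref{pro.fin} together show that no algorithm does this for standing defaults.

\begin{theorem}\label{th.main}
Let $r_0\in(0,1)$ be rational, and let $\rho_*=\st\land\X(\ell\land\F b)$. From a counter program $\C$ one can compute a theory $\Delta_\C$, in which $\F$ occurs only in the two events $\F b$ and $\F c$, such that:
\begin{enumerate}
\item if $\C$ halts, then for every $r<1$ the event $\rho_*$ has positive probability at some world of a finite regular Kripke model which is an $r$-model of $\Delta_\C$;
\item if $\C$ does not halt, then $\rho_*$ has probability zero at every world of every $r_0$-model of $\Delta_\C$, finite or countably infinite.
\end{enumerate}
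\end{theorem}

\begin{corollary}\label{cor.re}
The set of theories under which $\rho_*$ is impossible is $\Pi^0_1$-hard. Hence $\vDash$ is not recursively enumerable, and has no effective sound and complete proof system. For each fixed $r\in(0,1)$, the set of theories such that $\rho_*$ has probability zero throughout all their $r$-models is also $\Pi^0_1$-hard. These statements remain true if models are restricted to any class containing the finite regular Kripke models.
\end{corollary}

\begin{proof}
Choose a rational $r_0\in(0,1)$, with $r_0\leqslant r$ in the case of a fixed threshold. By Theorem~\ref{th.main}, each of the sets in question contains $\Delta_\C$ exactly when $\C$ does not halt.
\end{proof}

The reduction also shows how improbable a surviving hypothesis may have to be. Write $|\Delta|$ for the number of symbols in $\Delta$.

\begin{corollary}\label{cor.bb}
For every computable function $E:\mathbb N\to\mathbb N$ there is a theory $\Delta$ under which $\rho_*$ is possible, although $[\rho_*]_s<2^{-E(|\Delta|)}$ at every world $s$ of every $\frac12$-model of $\Delta$.
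\end{corollary}

\begin{proof}
Suppose that this fails for $E$, and take $r_0=1/2$. If $\C$ halts, then $\rho_*$ is possible under $\Delta_\C$, so it has probability at least $2^{-E(|\Delta_\C|)}$ somewhere in a $\frac12$-model. By Proposition~\ref{pro.sound}, $\C$ then has a halting run of length at most $E(|\Delta_\C|)$. This would make halting decidable.
\end{proof}

\begin{remark}
Corollary~\ref{cor.re} does not depend on how a semi-quantitative calculus is built. It may use ranks, cardinals, ordinals or infinitesimals. If it covers our language and its consequences can be enumerated, then it differs from high-probability entailment. By the gap in Theorem~\ref{th.main}, such a calculus, if sound, even misses impossibilities which already follow when each default is assumed only with probability one percent.
\end{remark}

\section{Conclusions}\label{sec.con}

For standing defaults over countable Markov chains, orders of magnitude give an exact and decidable account of high-probability reasoning at bounded horizons. This supports the finite reading behind Wang's proposal. With two eventualities no effective account exists, over finite or countable models, and widening the tolerance does not restore one.

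Three questions remain open. We do not know whether a single eventuality $\F b$ already gives undecidability. We have proved only $\Pi^0_1$-hardness of entailment, and have not determined its exact degree. Finally, Theorem~\ref{th.bounded} allows infinite models, and we have not settled bounded entailment over finite models.

\end{document}
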